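\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{tcolorbox}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newtheorem{exm}{Example}[section]
\newtheorem{dfn}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Reg{\mathcal{R}}
\def\lla{\langle\!\langle}
\def\rra{\rangle\!\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}

\title{Discrete Choice Bandits without Differential Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret bound of \citet{mm23} for generalized nested logit bandits diverges as the smallest nest parameter tends to zero. We study how much of this dependence is real. Let every arm have a share $1/(1+\kappa)$ in a logit nest, and let the other nests be arbitrary. For two arms, rescaled rewards and an oblivious adversary, we prove that the optimally tuned regret of the worst such model is $T^{1/2+\Theta(\kappa)}$. The lower bound needs only two nests and holds for every stepsize. The same model has linear regret under full information, so it is the noise of the bandit estimator that makes it learn. For $n$ arms we obtain the upper bound $T^{2/3+O(\kappa)}$, again uniformly in the nest parameters. We also construct one fixed two-armed model whose bandit regret has the minimax order $\sqrt T$, while its regret is $\Omega(T/\ln^2T)$ under full information or against an adaptive adversary.
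\end{abstract}

\section{Introduction}
In this paper we ask how smooth a discrete choice model has to be in order to give a good bandit algorithm. \citet{mm23,mm25} insert the surplus function $E$ of a generalized nested logit (GNL) model into the gradient based prediction algorithm of \citet{alt16}. They show that $E$ is differentially consistent and deduce the regret bound
\begin{equation}\label{eq:mm}
\eta\,E(\mathbf 0)+\frac{nT}{\eta\,\min_\ell\mu_\ell},
\end{equation}
where $\eta$ is the stepsize and the $\mu_\ell$ are the nest parameters. A single nest with $\mu_\ell\le1/T$ can make this bound vacuous. They also prove that their condition for bandits implies their smoothness condition for the experts setting. From this they conclude that at least as many models are usable with full information as with bandit feedback.

The first part of the paper shows that the actual regret behaves differently. Against a reward sequence fixed in advance, it suffices to have differential consistency at one scale. The sampling noise of the estimator smooths the finer scales. If every arm has a share $1/(1+\kappa)$ in a logit nest, the regret is $O(\kappa^{-1}n\ln n\cdot T^{2/3+C\kappa})$ whatever the other nests are. For two arms it is $O(T^{1/2+C\kappa}\ln T)$ (Corollary~\ref{cor:gnl}). Moreover, one fixed model has bandit regret $O(\sqrt T)$ and full information regret $\Omega(T/\ln^2T)$ (Corollary~\ref{cor:star}). Thus the inclusion between the two sufficient conditions does not carry over to the models which perform well.

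The second part shows that the improvement stops short of $\sqrt T$. The variance of the estimator depends on the state of the algorithm, and an adversary can exploit this without ever observing the state. For a model with two arms and two nests we construct a self-similar reward sequence, and obtain regret $T^{1/2+c\kappa}$ for every stepsize (Theorem~\ref{thm:main}). Hence the \emph{exponent} of the regret depends on a nest share, and its excess over $1/2$ is of order $\kappa$.

The upper bounds are proved for rewards in $[-1,-1/2]$. A learner facing rewards $u\in[-1,0]$ can pass $(u-1)/2$ to the algorithm, which costs a factor of two. Our exponents match only for two arms. We do not know whether $2/3$ can be replaced by $1/2$ for $n\ge3$.

Differential consistency goes back to \citet{alt15}. It has been weakened by \citet{lt18} through a generalized hazard rate, and sharper bounds for particular perturbations are due to \citet{hit23} and \citet{lkt24}. These analyses bound the divergence term at every state, so they also cover adaptive adversaries. By Proposition~\ref{prop:base}, no argument of this kind can give our upper bounds. The idea that accumulated noise stabilizes the leader appears in \citet{dln13} and \citet{ekw14}, where the noise is independent of the decisions. Here it is not. \citet{gpz14} and \citet{az16} show that an adaptively controlled variance changes the exponent in the small-ball probability of a martingale. Our Lemma~\ref{lem:ball} is a localized upper bound of their type. Their lower bounds use a controller who sees the martingale and aims at one time. Our adversary sees nothing and has to gain over the whole horizon.

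\medskip\noindent{\bfseries Notation}
We write $x^{(i)}$ for the components of $x\in\R^n$, $e_i$ for the coordinate vectors and $\|x\|_r$ for the $r$-norm. The exponential of a vector is taken componentwise. The Bregman divergence of $f$ is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$, and $\TV(f)$ is the total variation of a function on $\R$. The letters $c,C$ denote positive absolute constants which may change from line to line. Constants in $O(\cdot)$ are absolute as well, whereas $c_\kappa>0$ may depend on $\kappa$. Throughout, $n,T\ge2$.

\section{Review of Discrete Choice Bandits}
In this section we recall the algorithm, introduce the models to be studied, and record how they perform under full information.

\subsection{Random Utility Models and the Bandit Algorithm}
An additive random utility model has the surplus function $E(u)=\E\max_i(u^{(i)}+\epsilon^{(i)})$. We put $\alpha=E(\mathbf0)$ and keep the standing assumption of \citet{mm23}.

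\begin{ass}\label{ass}
The error vector $\epsilon$ is centered, has a density, and has full support.
\end{ass}

Then $\P^{(i)}(u)=\partial E(u)/\partial u^{(i)}$ is the probability that $i$ attains the maximum. It is continuous and positive, increases in $u^{(i)}$, decreases in the other components, and is invariant under common shifts. Let $\tilde E(U)=\eta E(U/\eta)$ and $p^{(i)}(U)=\P^{(i)}(U/\eta)$.

\begin{tcolorbox}
\begin{algo}[\citealp{mm23}, Algorithm 2]\label{algo}\ \\
{\bfseries Input}: surplus function $E$, stepsize $\eta>0$. Set $\hat U_0=\mathbf0$.\\
{\bfseries For $t=1,\dots,T$}:
\begin{itemize}
\item Draw $i_t$ from $p(\hat U_{t-1})$ and observe $u_t^{(i_t)}$.
\item Put $\hat u_t=u_t^{(i_t)}e_{i_t}/p^{(i_t)}(\hat U_{t-1})$ and $\hat U_t=\hat U_{t-1}+\hat u_t$.
\end{itemize}
\end{algo}
\end{tcolorbox}

We call $l_t=-u_t\in[1/2,1]^n$ the losses and put $U_t=\sum_{s\le t}u_s$. The regret is $\max_i\E U_T^{(i)}-\E\sum_tu_t^{(i_t)}$, and $\Reg_T(E,\eta)$ is its supremum over deterministic loss sequences. The full information algorithm plays $p(U_{t-1})$ instead of $p(\hat U_{t-1})$.

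The regret of Algorithm~\ref{algo} is at most $\eta\alpha+\sum_t\E D_{\tilde E}(\hat U_t,\hat U_{t-1})$, see \citet[Lemma~3.1]{mm23}. Since $D_{\tilde E}(U-de_i,U)\le d\,[p^{(i)}(U)-p^{(i)}(U-de_i)]$, it is also at most
\begin{equation}\label{eq:basic}
\eta\alpha+\sum_{t=1}^T\E\,\Gamma(\hat U_{t-1}),\qquad
\Gamma(U)=\sum_{i=1}^n\Big[p^{(i)}(U)-p^{(i)}\Big(U-\frac{e_i}{p^{(i)}(U)}\Big)\Big]\le1 .
\end{equation}
For $i\ne j$, the conditional variance of $\hat u^{(i)}-\hat u^{(j)}$ is
\begin{equation}\label{eq:var}
V=\frac{(l^{(i)})^2}{p^{(i)}}+\frac{(l^{(j)})^2}{p^{(j)}}-\big(l^{(i)}-l^{(j)}\big)^2 .
\end{equation}
The two fractions add up to at least $1$, and the last square is at most $1/4$. This gives the following facts, where $J=1/p^{(i)}+1/p^{(j)}\ge4$.
\begin{itemize}
\item[(V)] We have $3J/16\le V\le J$. Multiplying the two probabilities by factors in $[e^{-a},e^a]$ changes $V$ by at most $\frac43(e^a-1)V$.
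\end{itemize}
For two arms the state reduces to $X_t=\hat U_t^{(1)}-\hat U_t^{(2)}$, and we write $p(x)=p^{(1)}(x,0)$ and $q=1-p$. The state moves by $-l^{(1)}/p$ with probability $p$ and by $l^{(2)}/q$ with probability $q$.

\subsection{Models with Small Nest Parameters}
\begin{dfn}[$\omega$-consistency]
Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. The surplus function $E$ is $\omega$-consistent if $\P^{(i)}(u-se_i)\ge e^{-\omega(s)}\P^{(i)}(u)$ for all $u$, $i$ and $s\ge0$.
\end{dfn}

Differential consistency is the case of a linear $\omega$. We allow an infinite slope at zero, and even $\omega(0)>0$. Monotonicity and shift invariance give
\begin{equation}\label{eq:osc}
\big|\ln p^{(i)}(U+z)-\ln p^{(i)}(U)\big|\le\omega\Big(\frac{\max_jz^{(j)}-\min_jz^{(j)}}{\eta}\Big).
\end{equation}

A GNL model \citep{wk01} has $E(u)=\ln G(e^u)$ with
\[
G(x)=\sum_\ell\Big(\sum_i\big(\sigma_{i\ell}x^{(i)}\big)^{1/\mu_\ell}\Big)^{\mu_\ell},\qquad 0<\mu_\ell\le1,\quad\sigma_{i\ell}\ge0,\quad\sum_\ell\sigma_{i\ell}=1 .
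\]
We have absorbed the outer scale parameter into $\eta$. At $x=e^u$ it holds that $\P^{(i)}=x^{(i)}\partial_iG/G$. Furthermore, $0\le\partial_iG\le1$ and $\alpha\le\ln n$.

\begin{exm}[A logit nest and arbitrary further nests]\label{ex:gnl}
Let $H$ be any GNL generating function, let $\kappa\in(0,1]$, and put
\[
G(x)=\frac{1}{1+\kappa}\Big(\sum_ix^{(i)}+\kappa H(x)\Big).
\]
This is again a GNL model. The derivative $\partial_iG$ varies by a factor of at most $1+\kappa$, and $G$ is increasing. Hence $E$ is $\omega$-consistent with $\omega(s)=\kappa+s$. For $n=2$ and $H(x)=\|x\|_{1/\mu_2}$ we denote the surplus function by $E_{\kappa,\mu_2}$. As $\mu_2\to0$, its algorithm becomes Exp3 with the weight of the current leader multiplied by $1+\kappa$.
\end{exm}

\begin{exm}[Nests at all scales]\label{ex:star}
Let $n=2$, and let $E_\star(u)=\ln G(e^u)$ for
\[
G(x)=\frac{x^{(1)}+x^{(2)}+\sum_{k\ge1}k^{-3}\|x\|_{2^k}}{1+\sum_{k\ge1}k^{-3}} .
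\]
This GNL model has countably many nests. Its error vector is the componentwise maximum of independent vectors with densities, one for each nest. The maxima are attained because the shares are summable, so Assumption~\ref{ass} holds. At $x=(e^z,1)$ we have $\partial_1\|x\|_r=(1+e^{-rz})^{-(1-1/r)}\in[0,1]$ and
\begin{equation}\label{eq:der}
0\le\frac{d}{dz}\,\partial_1\|x\|_r\le(r-1)e^{-(r-1)|z|}.
\end{equation}
Thus $E_\star$ is $\omega$-consistent with $\omega(s)=s+\sum_kk^{-3}\min(1,2^ks)$. Here $\omega(0+)=0$ and $\int_0^1\omega(s)\,ds/s=1+\sum_kk^{-3}(1+k\ln2)<\infty$.
\end{exm}

\begin{prop}\label{prop:base}
Let $\eta>0$ and $\mu_2\le1/T$. The worst-case regret of the full information algorithm is at least $c\kappa T$ for $E_{\kappa,\mu_2}$, and at least $cT/\ln^2T$ for $E_\star$. The same bounds hold for Algorithm~\ref{algo} against an adaptive adversary. If $\eta>T/2$, both models also have $\Reg_T\ge cT$.
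\end{prop}
\begin{proof}
In the full information case, read $X_t$ as $U_t^{(1)}-U_t^{(2)}$. If $\eta>T/2$, use the constant losses $(1,1/2)$. While $|X_t|\le\eta$, both probabilities are at least $c$ and the steps are bounded. This lasts for $cT$ rounds, each of which costs at least $c$.

Let $\eta\le T/2$. We have $2p(x)-1=\sum_\ell w_\ell\tanh(x/(2\eta\mu_\ell))$, where $w_\ell$ is the fraction of $G$ contributed by nest $\ell$. The nests with $\mu_\ell\le1/T$ contribute at least $\kappa/3$ in the first model and at least $c/\ln^2T$ in the second. Hence, respectively,
\begin{equation}\label{eq:kink}
p(1/4)-1/2\ge c\kappa,\qquad p(1/4)-1/2\ge c/\ln^2T .
\end{equation}
Use the losses $(1,1/2)$ when $X_{t-1}\ge0$ and $(1/2,1)$ otherwise. The learner then loses $\frac12|p(X_{t-1})-\frac12|$ more than the average of the two arms. Every step has length at least $1/2$, so one of any two consecutive states has $|X|\ge1/4$. The claim follows from \eqref{eq:kink} and symmetry.
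\end{proof}

\section{Regret Bounds without Differential Consistency}
In this section we show that the estimator rarely lands where the choice probabilities are steep. The tool is a small-ball estimate for martingales. Its proof combines Lindeberg's method, bootstrapped in the spirit of \citet{b82}, with the classical device of freezing the variance at the target point.

\begin{lem}\label{lem:ball}
There is an absolute constant $\kappa_0\in(0,1/20]$ with the following property. Let $h\ge1$, and let $\varpi\ge0$ be concave and nondecreasing on $[0,\infty)$ with $\varpi(h)\le\kappa_0$. Let $\xi_0,\dots,\xi_m$ be a martingale, and let $V_s$ be the conditional variance of $\xi_{s+1}-\xi_s$. Suppose that deterministic functions $v_0,\dots,v_m:\R\to[1/2,\infty)$ satisfy:
\begin{itemize}
\item[(a)] $v_s(y)\le20\,v_{s'}(y')$ if $|s-s'|\le h$ and $|y-y'|\le h$;
\item[(b)] $|V_s-v_s(y)|\le20\,\varpi(|\xi_s-y|)\,v_s(y)$ if $|\xi_s-y|\le h$;
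\item[(c)] $|\xi_{s+1}-\xi_s|\le20\,v_s(y)$ if $\xi_s$ or $\xi_{s+1}$ is within $h$ of $y$.
\end{itemize}
Put $\underline W=\inf_y\sum_{s<m}v_s(y)$. Then, for all $y$,
\[
\P\big(|\xi_m-y|\le20\,v_m(y)\big)\le C\,v_m(y)\Big(\frac1{\sqrt{\underline W}}+\frac1h\Big)\exp\Big(C\int_1^h\varpi(r)\frac{dr}r\Big).
\]
\end{lem}
\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ which equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. With constants $B$ and $K\ge800$ to be chosen, define
\begin{gather*}
\phi(x,W)=W^{-1/2}e^{-x^2/2W}\chi(x/h),\qquad
\sigma_s(y)^2=K^2v_m(y)^2+\sum_{j=s}^{m-1}v_j(y),\\
Q_s(y)=\E\,\phi\big(\xi_s-y,\sigma_s(y)^2\big),\qquad
\theta_y(r)=\varpi(r)+\frac rh+\frac{v_m(y)}r,\\
\Lambda_s(y)=\exp\Big(B\int_{\{\sigma_s(y)\le r\le h/K\}}\theta_y(r)\frac{dr}r\Big),\qquad
Q^*=\frac1{\sqrt{\underline W}}+\frac{2K}h .
\end{gather*}
The last two terms of $\theta_y$ contribute at most $2/K$ to the integral. We prove by induction on $s$ that
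\begin{equation}\label{eq:ind}
Q_s(y)\le Q^*\Lambda_s(y)\quad\text{for all }y .
\end{equation}
This implies the lemma. Indeed, if $Kv_m(y)\le h/4$, the probability in question is at most $2Kv_m(y)Q_m(y)$. Otherwise the claimed bound exceeds one for large $C$.

Since $Q_s\le1/\sigma_s$, inequality \eqref{eq:ind} holds for $s=0$. It also holds at $s+1$ whenever $\sigma_{s+1}(y)\ge h/(2K)$. So fix $y$ with $\sigma_{s+1}(y)<h/(2K)$, and write $\sigma=\sigma_s(y)\ge1$ and $v=v_s(y)$. Using (a) separately for $m-j\le h$ and $m-j>h$, we get
\begin{equation}\label{eq:step}
v_j(y)\le20\big(v_m(y)+\sigma_j(y)^2/h\big),\qquad j=0,\dots,m .
\end{equation}
Hence $v\le20v_{s+1}(y)\le800\,\sigma_{s+1}(y)/K\le\sigma_{s+1}(y)^2$. It follows that $v\le\sigma^2/2$ and $\sigma\le h/K$. Another use of \eqref{eq:step} gives $20v\le\sigma\le h/4$.

Let $x=\xi_s-y$ and $Z=\xi_{s+1}-\xi_s$. If $|x|>h$, then $|x+Z|>h/2$ by (c), so $\phi$ vanishes before and after the step. If $|x|\le h$, then $|Z|\le\sigma$, and the conditional mean of $|Z|^3$ is at most $40v^2$. For $|x'-x|\le\sigma$ and $W\in[\sigma^2/2,\sigma^2]$, direct differentiation gives, for $j\le3$ and $k\le2$,
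\[
|\partial_x^j\partial_W^k\phi(x',W)|\le\frac{Ce^{-2|x|/\sigma}}{\sigma^{1+j+2k}},\qquad
\big|\partial_W\phi-\tfrac12\partial_x^2\phi\big|(x,W)\le\frac{Ce^{-2|x|/\sigma}}{h\sigma^2}.
\]
We expand around $(x,\sigma^2-v)$ and use (b). The conditional mean of $\phi(x+Z,\sigma^2-v)-\phi(x,\sigma^2)$ is then at most
\[
\frac{Cv}{\sigma^3}\Big(\varpi(|x|)+\frac\sigma h+\frac v\sigma\Big)e^{-2|x|/\sigma}
\le\frac{Cv}{\sigma^3}\,\theta_y(\sigma)\,e^{-|x|/\sigma}.
\]
Here we used \eqref{eq:step} and $\varpi(|x|)\le(1+|x|/\sigma)\varpi(\sigma)$.

For $|y'-y|\le h$, condition (a) gives $\sigma/20\le\sigma_s(y')\le20\sigma$. Therefore $\P(|\xi_s-y'|\le\sigma)\le C\sigma Q_s(y')$. Summing over the points $y'\in y+\sigma\mathbb Z$ in this range, we obtain
\[
Q_{s+1}(y)\le Q_s(y)+C_1\frac v{\sigma^2}\,\theta_y(\sigma)\sup_{|y'-y|\le h}Q_s(y'),
\]
where $C_1$ does not depend on $B$, $K$ or $\kappa_0$. Take $B=8C_1$, and then $K$ and $\kappa_0$ such that $B(\kappa_0\ln20+2/K)\le\ln2$. Then $\Lambda_s(y')\le2\Lambda_s(y)$, and the induction hypothesis yields
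\[
Q_{s+1}(y)\le Q^*\Lambda_s(y)\big(1+2C_1\theta_y(\sigma)v/\sigma^2\big).
\]
Finally, $\theta_y\ge\theta_y(\sigma)/2$ on $[\sigma/2,\sigma]$, and $\ln(\sigma/\sigma_{s+1}(y))\ge v/(2\sigma^2)$. Hence $\Lambda_{s+1}(y)\ge\Lambda_s(y)\big(1+B\theta_y(\sigma)v/(4\sigma^2)\big)$, which proves \eqref{eq:ind}.
\end{proof}

We first treat any number of arms. Only one value of $\omega$ matters here.

\begin{thm}\label{thm:n}
Let $E$ be $\omega$-consistent, and let $\delta,\kappa>0$ satisfy $\omega(\delta)\le\kappa\le\kappa_0$. For $\eta=4\lceil nT^{2/3}\rceil/\delta$,
\[
\Reg_T(E,\eta)\le C\Big(\frac\alpha\delta+\frac1\kappa\Big)\,n\,T^{2/3+C\kappa}.
\]
\end{thm}
\begin{proof}
Put $w=\lceil nT^{2/3}\rceil$ and $\theta=2\ln T/w$. We may assume $w\le T$. By \eqref{eq:osc}, adding a vector whose components differ by at most $4w$ changes every probability by a factor in $[e^{-\kappa},e^\kappa]$. Fix $t>w$, condition on $U=\hat U_{t-1-w}$, and put $\pi=p(U)$ and $U'=\hat U_{t-1}$. Call arm $k$ \emph{light} if $\pi^{(k)}<\theta$, and \emph{large} if $\pi^{(k)}\ge n\theta/\kappa$. Let $d^{(k)}\ge0$ be the running decrease of $\hat U^{(k)}$ during the $w$ rounds from $U$ to $U'$.

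Suppose $k$ is not light. As long as $d^{(k)}\le3w$, its probability is at least $\theta/2$, because decreases of other arms only raise it. The increments of $d^{(k)}$ then lie in $[0,2/\theta]$ and have conditional mean at most $1$. So the stopped process $\exp(\theta d^{(k)}/2)$ grows in mean by a factor of at most $e^\theta$ per round, and $\P(d^{(k)}>3w)\le e^{-\theta w/2}=1/T$. Call a state \emph{good} if $d^{(k)}\le3w$ for all arms which are not light. With probability at least $1-n/T$, all states up to $U'$ are good.

To reach a good state from $U$, first lower the arms which are not light, and then the light ones. In the second step any arm gains at most the total probability of the light arms. Thus $p^{(i)}\le e^\kappa(\pi^{(i)}+n\theta)$ at good states. In particular, large arms satisfy
\begin{equation}\label{eq:large}
e^{-\kappa}\le p^{(i)}/\pi^{(i)}\le e^{2\kappa},\qquad 1/p^{(i)}\le2/\pi^{(i)}\le w,
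\end{equation}
and the other arms have total probability $O(n^2\theta/\kappa)$.

Draw $\epsilon$ independently. Then $\Gamma(U')$ is the probability that the winner $i$ at $U'+\eta\epsilon$ leads the runner-up $j$ by at most $1/p^{(i)}(U')$. Let $U'$ be good. Each of the following three parts of this event has probability $O(n^2\theta/\kappa)$:
\begin{itemize}
\item $i$ is not large;
\item $i$ is large but $j$ is not, in which case $j$ wins after being raised by $w$;
\item the winner at $U+\eta\epsilon$ is light.
\end{itemize}
In the remaining case $i$ and $j$ are large, and the maximum has fallen by at most $3w$. So both arms were within $4w$ of the maximum at $U+\eta\epsilon$. For a fixed pair $(i,j)$ this is a condition on $\epsilon$ alone. Its probability is at most $e^\kappa\min(\pi^{(i)},\pi^{(j)})\le4/J$, where $J=1/\pi^{(i)}+1/\pi^{(j)}\le w$.

Fix such an $\epsilon$. Let $\xi_s$ be the change of $\hat U^{(i)}-\hat U^{(j)}$ in the first $s$ rounds of the window, minus its mean. After the first state which is not good, generate its increments from the fixed probabilities $\pi$. The losses are deterministic, so the remaining case requires $|\xi_w-y|\le2J$ for a fixed $y$. Let $v_s$ be the variance \eqref{eq:var} at $\pi$, regarded as a constant function. By (V) and \eqref{eq:large}, Lemma~\ref{lem:ball} applies with $m=h=w$ and $\varpi\equiv\kappa$. It bounds the probability by $C\sqrt{J/w}\,w^{C\kappa}$.

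We multiply by $4/J$ and sum over all pairs, using $\sum_{i,j}J^{-1/2}\le n\sum_i\sqrt{\pi^{(i)}}\le n^{3/2}$. This gives
\[
\E\,\Gamma(\hat U_{t-1})\le\frac nT+\frac{Cn^2\ln T}{\kappa w}+Cn^{3/2}w^{-1/2+C\kappa}.
\]
Insert this into \eqref{eq:basic}, and use $\Gamma\le1$ for the first $w$ rounds.
\end{proof}

With two arms the variance is a function of the martingale itself, so we can look back over the whole history.

\begin{thm}\label{thm:two}
Let $n=2$, let $E$ be $\omega$-consistent, and let $\delta\in(0,1]$ satisfy $\omega(\delta)\le\kappa_0$. For $\eta=\sqrt T\ge4/\delta$,
\[
\Reg_T(E,\eta)\le\sqrt T\Big(\alpha+\frac C\delta\,\Lambda\ln T\Big),\qquad
\Lambda=\exp\Big(C\int_{1/\sqrt T}^{\delta}\omega(s)\frac{ds}s\Big).
\]
\end{thm}
\begin{proof}
Put $h=\delta\eta\ge4$, $\varpi(r)=\omega(r/\eta)$ and $J=1/p+1/q$. By \eqref{eq:osc}, the functions $p,q,J$ change by a factor of at most $3/2$ over a distance $2h$. Let $\Delta_s=U_s^{(1)}-U_s^{(2)}$, which is deterministic with steps of at most $1/2$. Then $\xi_s=X_s-\Delta_s$ is a martingale. Let $v_s(y)$ be the variance \eqref{eq:var} at the state $y+\Delta_s$ with the losses of round $s+1$.

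Conditions (a) and (b) follow from (V). Since $p$ is increasing, every step satisfies $|X_{s+1}-X_s|\le\min(J(X_s),J(X_{s+1}))$, and this gives (c). Lemma~\ref{lem:ball} now shows that, for $1\le m<T$ and all $y$,
\begin{equation}\label{eq:dens}
\P\big(|X_m-y|\le2J(y)\big)\le C\Lambda\,J(y)\,\big(m^{-1/2}+h^{-1}\big).
\end{equation}

The quantity $\Gamma(x)$ is the mass which the measure $dp$ gives to the interval $[x-1/p(x),\,x+1/q(x)]$. If $J(x)>h$ and, say, $p(x)\le q(x)$, then $\Gamma(x)\le p(x+2)\le3/h$. If $J(x)\le h$, every point $y$ of the interval satisfies $|x-y|\le2J(y)$ and $J(y)\le2h$. By Fubini's theorem and \eqref{eq:dens},
\begin{equation}\label{eq:fub}
\E\,\Gamma(X_m)\le\frac3h+C\Lambda\big(m^{-1/2}+h^{-1}\big)\int_{\{J\le2h\}}J\,dp .
\end{equation}
As $J=1/(p(1-p))$, the integral is at most $2\ln(2h)$. Summation in \eqref{eq:basic} finishes the proof.
\end{proof}

Let us apply both theorems to the examples.

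\begin{cor}\label{cor:gnl}
Every model of Example~\ref{ex:gnl} has, for a stepsize depending only on $n$, $T$ and $\kappa$,
\[
\Reg_T\le C\kappa^{-1}n\ln n\cdot T^{2/3+C\kappa}.
\]
For $n=2$ and $\eta=\sqrt T$ it has $\Reg_T\le CT^{1/2+C\kappa}\ln T$.
\end{cor}
\begin{proof}
Since $\Reg_T\le T$, we may assume that $\kappa\le\kappa_0/2$ and that $T$ is large. Use Theorem~\ref{thm:n} with $\delta=\kappa$ and with $2\kappa$ in place of $\kappa$. Use Theorem~\ref{thm:two} with $\delta=\kappa_0/2$.
\end{proof}

\begin{cor}\label{cor:star}
The model of Example~\ref{ex:star} satisfies $\Reg_T(E_\star,\sqrt T)\le C\sqrt T$. Under full information, or against an adaptive adversary, its worst-case regret is at least $cT/\ln^2T$ for every stepsize.
\end{cor}
\begin{proof}
The second claim is Proposition~\ref{prop:base}. For the first, $\delta$ can be taken absolute and $\Lambda$ is bounded, so only the logarithm in \eqref{eq:fub} has to be removed. Consider states $x$ with $J(x)\le h\le\eta$. If $|x|\le2\eta$, only points $|y|\le3\eta$ enter the integral, and there $J(y)\le C$. If $|x|>2\eta$, the interval defining $\Gamma(x)$ lies in $\{|y|\ge\eta\}$. There \eqref{eq:der} bounds $|(\ln p)'|$ and $|(\ln q)'|$ by $C/\eta$, so $\Gamma(x)\le C/\eta$.
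\end{proof}

\section{A Lower Bound for Two Nests}
In this section we show that the term of order $\kappa$ in the exponent is necessary. Throughout, the model is $E_{\kappa,\mu_2}$ with $\kappa\in(0,1]$ and $\mu_2\le1/T$. Large stepsizes were treated in Proposition~\ref{prop:base}. Small stepsizes return to a bad arm too often.

\begin{lem}\label{lem:small}
Let $\nu\in(0,1/2)$. If $T\ge T_0(\nu)$ and $\eta\le T^{1/2-\nu}$, then $\Reg_T\ge T^{1/2+\nu/3}$.
\end{lem}
\begin{proof}
Use the constant losses $(1,1/2)$, so that the regret is $\frac12\sum_t\E\,p(X_{t-1})$. Put $a=\nu/2$, $Y=1-X$ and $g(Y)=\max(Y,0)^{1-a}$. By subadditivity, pulls of arm 1 contribute at most $p^a\le1$ to the mean increment of $g(Y)$. If $Y\ge1$, then $q\ge1/2$, and by concavity pulls of arm 2 contribute at most $-Y^{-a}/4$.

Call a round \emph{quiet} if it starts with $Y\ge1$ and $pY\le8^{-1/a}$. Stop at the first time $\sigma$ with $Y_\sigma>T$ or $\sigma=T$, and let $N$ count the rounds up to $\sigma$ which are not quiet. Then
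\[
\E\,g(Y_\sigma)\le1+\E N-\tfrac18T^{-a}\,\E(\sigma-N).
\]
On every path $g(Y_\sigma)+T^{-a}\sigma/8\ge T^{1-a}/8$. Hence $1+2\E N\ge T^{1-a}/8$.

In a round counted by $N$, either $p\ge1/2$, or $1\le Y\le T$ and $p>8^{-1/a}/Y$. In the second case, the bound $p(x)\le2e^{x/\eta}$ forces $Y\le1+\eta\ln(2\cdot8^{1/a}T)$. So in both cases $p\ge c_\nu T^{\nu-1/2}/\ln T$ with some $c_\nu>0$. The regret is therefore at least a constant times $c_\nu T^{1/2+\nu/2}/\ln T$.
\end{proof}

The idea for intermediate stepsizes is as follows. The learner pays about $\kappa$ whenever $X$ crosses zero. Suitable losses make the variance of $X$ smaller above zero than below it, so probability mass piles up a little above zero. The adversary knows the law of $X$ and can move this pile onto the crossing point. This gains a factor $1+c\kappa$, and it can be done at each of about $\ln T$ nested scales.

\begin{lem}\label{lem:mid}
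There is an absolute constant $c_1\in(0,1/2]$ such that the following holds for $\nu=c_1\kappa/10$. If $T\ge T_0(\kappa)$ and $T^{1/2-\nu}\le\eta\le T/2$, then $\Reg_T\ge T^{1/2+\nu}$.
\end{lem}
\begin{proof}
We choose a large absolute integer $M\ge16$, then a large integer $\tau_0$ depending on $\kappa$, and finally $T_0$. Put $\lambda=M^{-1/2}$. In Steps 1 to 4 the constants $c,C$ do not depend on $M$. The symbol $o(1)$ denotes terms which tend to zero as $\tau_0\to\infty$, uniformly in $T$, $\eta$, $\mu_2$ and the level $k$.

\medskip\noindent\emph{Step 1: the clipped chain.}
Let $\rho=\lambda\kappa\eta$. Let $\bar p$ be the continuous function which equals $p$ on $[-\rho,\rho]$ and is constant on either side. Until Step 5 we run the chain $X$ with $\bar p$ in place of $p$. For $x>0$ and $z=x/\eta$, we have $(1/\mu_2-1)z\ge x$, and so
\[
\frac{p(x)}{q(x)}=e^z\,\frac{1+\kappa(1+e^{-z/\mu_2})^{\mu_2-1}}{1+\kappa(1+e^{z/\mu_2})^{\mu_2-1}}=e^z(1+\kappa)\big(1+O(\kappa e^{-x})\big).
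\]
Moreover, $p(-x)=q(x)$. In particular $\bar p\in[\frac14,\frac34]$ and $|\bar p-\frac12|\le C\kappa$.

We use two kinds of rounds. A \emph{steering} round has the losses $(\frac34+\frac d2,\frac34-\frac d2)$ with $|d|\le\frac12$, and gives $X$ the drift $-d$. An \emph{idle} round has $l^{(2)}=\frac34$ and a fresh uniform $l^{(1)}\in\{\frac12,1\}$. Its increment has mean zero and variance
\[
v(x)=\frac{10}{16\,\bar p(x)}+\frac9{16\,(1-\bar p(x))}\ge1 .
\]
Let $a-b$ and $a+b$ be the values of this expression at $\bar p=\frac{1+\kappa}{2+\kappa}$ and $\bar p=\frac1{2+\kappa}$, respectively. Then $b=\frac{\kappa(2+\kappa)}{32(1+\kappa)}\ge\kappa/32$. Put $\bar v=v-a$. Since $\bar p$ is monotone and $e^{-\rho}\le\lambda$ for large $T$,
\begin{equation}\label{eq:vbar}
\sup|\bar v|+\TV(\bar v)\le C\kappa,\qquad|\bar v(x)+b\sgn x|\le C\kappa\big(\lambda+e^{-|x|}\big).
\end{equation}

Let $\gamma_j$ be the sum of the values $d$ used in the first $j$ rounds. Given the path $\gamma$, the process $\xi_j=X_j+\gamma_j$ is a martingale with steps of at most $5$.

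The function $\Psi(x)=\int_0^x(\bar p-\frac12)$ is convex, and $c\kappa(|x|-1)\le\Psi(x)\le|x|$ by \eqref{eq:kink}. For a schedule of $\tau$ rounds started at $X_0=x$, put
\[
F(x)=\E_x\sum_{j<\tau}D_\Psi(X_{j+1},X_j).
\]
All terms of this sum are nonnegative. In one round the learner loses $\Psi'(X)(l^{(1)}-l^{(2)})$ more than the average of the two arms. Hence, starting from zero, the expected regret against this average is
\begin{equation}\label{eq:ident}
F(0)-\E_0\Psi(X_\tau).
\end{equation}

\medskip\noindent\emph{Step 2: the schedules.}
Fix a smooth even probability density $\psi$ which is positive exactly on $(-1,1)$. Fix $\theta\in(0,2)$ with $\beta=(\psi*\psi)'(-\theta)>0$. We define random schedules $B_k$ of deterministic length $\tau_k$, in which $\gamma$ starts and ends at zero.

The schedule $B_0$ consists of $\tau_0$ idle rounds. Given $B_k$, put $S_k=M\sqrt{\tau_k}$ and
\[
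z_m=S_k(\zeta_m+\theta_m),\qquad m=1,\dots,2M .
\]
Here the $\zeta_m$ are independent with density $\psi$, while $\theta_m=0$ for $m\le M$ and $\theta_m=\theta$ for $m>M$. For each $m$ in turn, $B_{k+1}$ steers $\gamma$ to $z_m$ at constant speed in $\lceil8S_k\rceil$ rounds and then runs a fresh copy of $B_k$. At the end it steers $\gamma$ back to zero in the same way. Nothing in this schedule depends on the learner's draws.

We have $2M\tau_k\le\tau_{k+1}\le2M\tau_k(1+CM/\sqrt{\tau_k})$. So for large $\tau_0$ it holds that $\tau_{k+1}\le3M\tau_k$, and the $(2M)^k\tau_0$ idle rounds make up at least half of $B_k$. Also $S_k\le\lambda S_{k+1}$, and by induction $|\gamma|\le4\lambda S_k$ throughout $B_k$.

Let $F_k$ be the function $F$ of $B_k$, and put $r_k=\tau_k^{1/3}$. We construct functions $f_k\ge0$ with $0<I_k=\int f_k<\infty$ such that, for an absolute constant $C_0\ge1$ independent of $M$,
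\begin{itemize}
\item[(i)] $F_k(y)\ge f_k(x)$ whenever $|y-x|\le r_k$;
\item[(ii)] $\int|x|f_k(x)\,dx\le C_0\lambda S_kI_k$;
\item[(iii)] $I_{k+1}\ge2M\big(1+\frac{\beta\kappa}{256M}\big)I_k$.
\end{itemize}
We require $M$ to be so large that $C_0\lambda\le1/4$.

Let $f_0$ be the indicator of $[-1,1]$, so that (ii) is clear. Comparing second and fourth moments gives $\E_y|X_{\tau_0}-y|\ge c\sqrt{\tau_0}$. Thus $F_0(y)=\E_y\Psi(X_{\tau_0})-\Psi(y)\ge1$ for $|y|\le r_0+1$ and large $\tau_0$. This is (i).

\medskip\noindent\emph{Step 3: the recursion.}
Suppose $f_k$ satisfies (i) and (ii), and write $S=S_k$. Let $Y$ be an independent variable with density $f_k/I_k$, and let $g_m$ be the density of $z_m+Y$. Let $s_m$ be the time at which the steering towards $z_m$ begins. Then $z_m$ is independent of $\xi_{s_m}$. Given both, Chebyshev's inequality shows that $\xi$ moves by more than $r_k$ during this steering with probability at most $\delta_k=25\lceil8S\rceil/r_k^2=o(1)$. Otherwise the $m$-th copy of $B_k$ starts within $r_k$ of $\xi_{s_m}-z_m$. By (i),
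\begin{equation}\label{eq:rec}
F_{k+1}(y)\ge(1-\delta_k)\,I_k\sum_{m=1}^{2M}\E_y\,g_m(\xi_{s_m}).
\end{equation}
Each expectation is continuous in $y$. Therefore (i) holds at level $k+1$ for
\[
f_{k+1}(x)=(1-\delta_k)\,I_k\sum_{m=1}^{2M}\ \min_{|y-x|\le r_{k+1}}\E_y\,g_m(\xi_{s_m}).
\]
Since $s_m\le S^2$, Azuma's inequality gives $\E_x\psi((\xi_{s_m}-z)/S)\le Ce^{-|x-z|/S}$ for all $z$. We average over $z=Y+\theta_mS$ and use $\E|Y|\le S$. It follows that $f_{k+1}$ is integrable and that $\int|x|\,\E_xg_m(\xi_{s_m})\,dx\le C_0S$ with an absolute constant, which we take as the definition of $C_0$. Hence $\int|x|f_{k+1}\le2MI_kC_0\lambda S_{k+1}$. So (ii) at level $k+1$ follows once (iii) is proved.

\medskip\noindent\emph{Step 4: the gain at one scale.}
Fix $m$ and write $s=s_m$. Let $y(x)$ be the smallest minimizer in the $m$-th term of $f_{k+1}(x)$, and put $\lla\,\cdot\,\rra=\int\E_{y(x)}[\,\cdot\,]\,dx$. If $\varphi$ is continuous and integrable, and $\E_{y(x)}(Z-x)^2\le\sigma^2$ for all $x$, then
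\begin{equation}\label{eq:transport}
\Big|\lla\varphi(Z)\rra-\int\varphi\Big|\le\iint\min\Big(1,\frac{\sigma^2}{(z-x)^2}\Big)\,dx\,|d\varphi|(z)=4\sigma\TV(\varphi).
\end{equation}
As $s\le3\lambda^2S^2$, this applies with $\sigma=C\lambda S$ to every $Z$ within distance $5$ of $\xi_j$, for any fixed $j\le s$. It also applies conditionally on $\gamma$.

Let $\varphi_j$ be the convolution of $g_m$ with the centered Gaussian law of variance $a(s-j)$. For $i\le5$, its $i$-th derivative has $L^1$-norm $O(S^{-i})$ and supremum $O(S^{-i-1})$. Let $V_j$ be the conditional variance of $\xi_{j+1}-\xi_j$. We use Taylor's formula and bound the integral remainders by \eqref{eq:transport}:
\begin{equation}\label{eq:tel}
\lla g_m(\xi_s)\rra=\lla\varphi_0(\xi_0)\rra+\frac12\sum_{j<s}\lla(V_j-a)\,\varphi_{j+1}''(\xi_j)\rra+O(sS^{-3}).
\end{equation}
The first term is $1+O(r_{k+1}/S)=1+o(1)$, and the last is $o(1)$. The steering rounds contribute $O(S^{-2})$ each. Counting those inside the copies of $B_k$, they form a fraction $o(1)$ of $B_{k+1}$, by the recursion for $\tau_k$. So their total contribution is $o(1)$ as well.

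Now let $j$ be an idle round in copy number $m'<m$, so that $V_j-a=\bar v(\xi_j-\gamma_j)$. The function $\bar v(\cdot-\gamma_j)\varphi_{j+1}''$ has total variation $O(\kappa S^{-3})$. We apply \eqref{eq:transport} conditionally on $\gamma$, then \eqref{eq:vbar}, and then the identity $\int\sgn(y-\gamma)\varphi''(y)\,dy=-2\varphi'(\gamma)$. The contribution of this round to \eqref{eq:tel} becomes
\[
b\,\E\,\varphi_{j+1}'(\gamma_j)+O(\kappa\lambda S^{-2}).
\]
The distance $|\gamma_j-z_{m'}|$, the mean $\E|Y|$ and the standard deviation of the Gaussian are all $O(\lambda S)$. Therefore
\[
S^2\,\E\,\varphi_{j+1}'(\gamma_j)=\E\,\psi'(\zeta_{m'}+\theta_{m'}-\theta_m)+O(\lambda)=(\psi*\psi)'(\theta_{m'}-\theta_m)+O(\lambda).
\]
The last derivative equals $\beta$ if $m'\le M<m$, and zero otherwise. Each copy has between $\tau_k/2$ and $\tau_k$ idle rounds, and $M\tau_k/S^2=1/M$. Altogether,
\[
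\lla g_m(\xi_{s_m})\rra\ge1+\frac{b\beta}{2M}\,\mathbf 1_{\{m>M\}}-\frac{C\kappa\lambda}M-o(1).
\]
Summing over $m$ and using $b\ge\kappa/32$, we get
\[
\frac{I_{k+1}}{2MI_k}\ge1+\frac\kappa M\Big(\frac\beta{128}-C\lambda\Big)-o(1).
\]
This gives (iii) when first $M$ and then $\tau_0$ is large enough. Note that $M$ does not depend on $\kappa$.

\medskip\noindent\emph{Step 5: conclusion.}
By (iii), $I_k\ge c_\kappa\tau_k^{1+c_1\kappa}$ for an absolute constant $c_1\in(0,1/2]$. By (ii), $\P(|Y|\le S_k/2)\ge1/2$, so $g_1(0)\ge c/S_k$. The term $m=1$ in \eqref{eq:rec}, for which $s_1=0$, then gives
\[
F_k(0)\ge c_\kappa\tau_k^{1/2+10\nu},\qquad k\ge1 .
\]
On the other hand $\E_0\Psi(X_{\tau_k})\le5\sqrt{\tau_k}$, because $\gamma$ ends at zero. Take the largest $k$ with $\tau_k\le T^{1-3\nu}$. As $\nu\le1/20$, the quantity \eqref{eq:ident} is at least $c_\kappa T^{1/2+7\nu}$ for large $T$.

It remains to remove the clipping. The two chains agree until $|X|>\rho$. Here $\rho\ge\lambda\kappa T^{1/2-\nu}$, and $|\gamma|\le\rho/2$ for large $T$. By the maximal form of Azuma's inequality, the chains separate during $B_k$ with probability at most $2\exp(-c_\kappa T^\nu)$. This changes the expected regret by at most one. After $B_k$ we give both arms equal losses. The best arm is at least as good as the average of the two, so some realization of the losses gives regret at least $T^{1/2+\nu}$.
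\end{proof}

The three ranges of stepsizes together give the main result.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that for every $\kappa\in(0,1]$, every $T\ge T_0(\kappa)$ and every $\mu_2\in(0,1/T]$,
\[
T^{1/2+c\kappa}\ \le\ \inf_{\eta>0}\Reg_T(E_{\kappa,\mu_2},\eta)\ \le\ T^{1/2+C\kappa}.
\]
The upper bound holds for all two-armed models of Example~\ref{ex:gnl}.
\end{thm}
\begin{proof}
The upper bound follows from Corollary~\ref{cor:gnl}. For the lower bound, take $\nu=c_1\kappa/10$. Use Lemma~\ref{lem:small} for $\eta\le T^{1/2-\nu}$, Lemma~\ref{lem:mid} for $T^{1/2-\nu}\le\eta\le T/2$, and Proposition~\ref{prop:base} for $\eta>T/2$.
\end{proof}

Consequently, for two arms and a logit nest of share $1/(1+\kappa)$, the smallest nest parameter can be removed from \eqref{eq:mm}. The price is a factor $T^{\Theta(\kappa)}$, and no choice of the stepsize avoids it.

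\end{document}
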